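# A short proof of weak convergence of the two-step inertial Tseng method for quasimonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mewomo, Nwokoye and Okeke proved weak convergence of Tseng's extragradient method with two inertial terms and an Armijo-like line search in Hilbert spaces. In their theorem the operator is quasimonotone and uniformly continuous, it has no zero on the feasible set, and its norm is weakly sequentially lower semicontinuous on that set. The dual problem is assumed solvable, and the inertial parameters $\theta\ge0\ge\beta$ obey three conditions. We give a short, self-contained proof of this theorem. One $\ell^2$ estimate replaces the construction of a nonnegative decreasing Lyapunov sequence, and one estimate on a ball replaces the nested case analysis of weak cluster points. The three parameter conditions reduce to a single, strictly weaker bound on $\theta+|\beta|$.

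*Mathematics Subject Classification (2020):* 47H05, 47J20, 47J25, 65K15.

*Key words:* Quasimonotone operator, dual variational inequality, Tseng's extragradient method, two-step inertia, line search, weak convergence.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. The variational inequality problem (VIP) for an operator $F:H\to H$ asks for a point $p\in C$ with

$$\langle Fp,\,x-p\rangle\ge0\qquad\forall x\in C. \tag{1}$$

Its dual asks for a point $p\in C$ with

$$\langle Fx,\,x-p\rangle\ge0\qquad\forall x\in C. \tag{2}$$

We write $S$ and $S_D$ for the solution sets of (1) and (2).

For monotone and $L$-Lipschitz $F$, the extragradient method of Korpelevich [7] solves (1) with two projections in each step. Tseng [14] removed one of them with the scheme

$$y_n=P_C(x_n-\lambda Fx_n),\qquad x_{n+1}=y_n-\lambda(Fy_n-Fx_n), \tag{3}$$

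where $0<\lambda<1/L$. Thong and Hieu [13] combined (3) with a line search and with inertia of the kind studied by Alvarez and Attouch [1]. Liu and Yang [8] analysed a self-adaptive form of (3) for quasimonotone, Lipschitz and sequentially weakly continuous operators. The difficulty in that setting is that $S$ can be larger than $S_D$.

Iyiola and Shehu [6] studied the proximal point algorithm with the two-step extrapolation

$$w_n=x_n+\theta(x_n-x_{n-1})+\beta(x_{n-1}-x_{n-2}),\qquad \theta\ge0\ge\beta. \tag{4}$$

Mewomo, Nwokoye and Okeke [10] inserted (4) into Tseng's method with a line search. Their main result [10, Theorem 4.4] is weak convergence to a point of $S_D$. It assumes that $S_D\neq\emptyset$, that $F$ is quasimonotone and uniformly continuous on $H$, that $\|F(\cdot)\|$ is positive and weakly sequentially lower semicontinuous on $C$, and that the parameters satisfy the three conditions recalled in Remark 3.4.

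The proof in [10] has two long parts. The first builds a Lyapunov sequence in two stages and checks the signs of its coefficients, using all three parameter conditions. The second identifies weak cluster points through three successive case distinctions: on $\|Fy_n\|$, on the step sizes, and on $\langle Fy_n,x-y_n\rangle$. Peng, Luo and Adamu [12] use the same Lyapunov construction for a variant with another step size rule. Similar case distinctions occur there and in the non-inertial analyses of Wang, Liu and Yang [16, 17].

In this paper we prove the theorem of [10] without either part. Under the hypotheses above, our contributions are as follows.

(i) We sum the basic inequality first and then bound all inertial terms at once by Minkowski's inequality (Lemma 4.2). With $\mu$ the line search constant and $s=\theta+|\beta|$, the only parameter condition needed is $(1+\mu)s(1+s)<(1-\mu)(1-s)^2$. It is strictly weaker than the conditions of [10].

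(ii) We show that the residual divided by the step size tends to zero along the whole sequence (Lemma 4.1). It is then irrelevant whether the step sizes stay away from zero.

(iii) We identify the weak cluster points by maximizing a linear function over a fixed ball (Lemma 4.3). This removes the other two case distinctions.

Several ingredients are borrowed. Inequality (12) below is Tseng's [14], and the last step of the proof is Opial's argument [11]. The sequence $\phi_n$ in Lemma 4.2 is the leading part of the Lyapunov sequences in [6, 10], which go back to [1]. Comparing truncated $\ell^2$ norms is the small-gain device of control theory [18]. The bound on $s$ has the form of the known threshold for one-step inertia; see, for example, [9]. The scaled residual in (ii) appears, along a subsequence and for another step size rule, in [16]. The ball in (iii) is a fixed-radius, contrapositive form of the perturbation of the test point used in [15, 8, 10]; related arguments for exact solutions go back to [5]. What we add is the shorter route through these ideas. We use no lemma of [10] without proof.

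## 2. Preliminaries

Weak convergence is denoted by $\rightharpoonup$.

**Definition 2.1.** An operator $F:H\to H$ is *quasimonotone* if, for all $y,z\in H$,

$$\langle Fy,\,z-y\rangle>0\ \Longrightarrow\ \langle Fz,\,z-y\rangle\ge0 .$$

If $F$ is continuous, then $S_D\subset S$. To see this, replace $x$ by $p+t(x-p)$ in (2), divide by $t$ and let $t\downarrow0$.

**Lemma 2.2.** ([4]) *The map $P_C$ is nonexpansive, and*

$$\langle u-P_Cu,\,x-P_Cu\rangle\le0\qquad\forall u\in H,\ x\in C.$$

For $\lambda>0$ and $w\in H$, put $T_\lambda w=P_C(w-\lambda Fw)$. The next fact is classical (see [3, 2]), and we include its proof.

**Lemma 2.3.** *If $w\in H$, $\lambda>0$ and $t\ge1$, then*

$$\|w-T_\lambda w\|\le\|w-T_{t\lambda}w\|\le t\,\|w-T_\lambda w\|.$$

*Proof.* Let $u=w-T_\lambda w$ and $v=w-T_{t\lambda}w$. Lemma 2.2 gives $\langle u-\lambda Fw,u-v\rangle\le0$ and $\langle v-t\lambda Fw,v-u\rangle\le0$. Add $t$ times the first inequality to the second. With the Cauchy–Schwarz inequality this yields

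$$(t\|u\|-\|v\|)(\|u\|-\|v\|)\le\langle tu-v,\,u-v\rangle\le0 .$$

So $\|v\|$ lies between $\|u\|$ and $t\|u\|$. $\square$

## 3. The method

We work under the following hypotheses.

**Assumption 3.1.**

(i) $S_D\ne\emptyset$.

(ii) $F$ is uniformly continuous on $H$.

(iii) If $\{v_n\}\subset C$ and $v_n\rightharpoonup v$, then $\|Fv\|\le\liminf_{n\to\infty}\|Fv_n\|$.

(iv) $F$ is quasimonotone on $H$.

**Assumption 3.2.** We have $\mu\in(0,1)$ and $\theta\ge0\ge\beta$, and the number $s=\theta-\beta$ satisfies

$$(1+\mu)\,s(1+s)<(1-\mu)(1-s)^2. \tag{5}$$

In particular $s(1+s)<(1-s)^2$, so $s<1/3$.

**Algorithm 3.3.** ([10])

**Initialization:** Fix $\gamma>0$, $l\in(0,1)$ and $x_{-1},x_0,x_1\in H$. For $n=1,2,\dots$ carry out two steps.

**Step 1:** Define $w_n$ by (4). Let $\lambda_n$ be the largest $\lambda\in\{\gamma,\gamma l,\gamma l^2,\dots\}$ that passes the test

$$\lambda\|Fw_n-FT_\lambda w_n\|\le\mu\|w_n-T_\lambda w_n\|, \tag{6}$$

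and put $y_n=T_{\lambda_n}w_n$.

**Step 2:** Put $x_{n+1}=y_n-\lambda_n(Fy_n-Fw_n)$.

**Remark 3.4.** (a) The parameter conditions of [10] are

$$0\le\theta<\frac{1-\mu}{3+\mu},$$

$$\max\Big\{2\theta\,\frac{1+\mu}{1-\mu}-(1-\theta),\ \frac12\Big[\theta(1+\mu)-\frac{(1-\mu)(1-\theta)^2}{1+\theta}\Big]\Big\}<\beta\le0,$$

$$2\theta^2\mu-(1-3\theta)+\mu(1-\theta)-\beta(4\theta+3-\mu)+2\mu\beta^2<0. \tag{7}$$

For $\beta\le0$, the left side of (7) equals

$$(1+\mu)s(1+s)-(1-\mu)(1-s)^2+4(1-\mu)\theta|\beta|.$$

Hence these conditions imply Assumption 3.2. The converse fails: $\mu=\frac12$ and $\theta=-\beta=\frac1{11}$ satisfy (5) but not (7).

(b) In [10] it is also assumed that $\{v\in C:Fv=0\}\setminus S_D$ is finite. This holds automatically when $F$ has no zero in $C$, and we need it only in Corollary 4.5.

(c) The algorithm in [10] stops if $y_n=w_n$. We let it continue, since nothing below requires $y_n\ne w_n$. Remark 4.6 deals with the stopping point.

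## 4. Convergence analysis

We use the notation

$$r_n=\|w_n-y_n\|,\qquad d_n=\|x_n-x_{n-1}\|,\qquad e_n=\|w_n-x_n\|.$$

**Lemma 4.1.** *Let Assumption 3.1(ii) hold. Then every $\lambda_n$ is well defined, and $r_n\to0$ implies $r_n/\lambda_n\to0$.*

*Proof.* Write $w=w_n$, suppose that every $\lambda=\gamma l^m$ fails (6), and let $m\to\infty$. Then $T_\lambda w\to P_Cw$, so the left side of (6) tends to $0$. The right side is smaller, so $T_\lambda w\to w$. By Lemma 2.3,

$$\frac{\mu\|w-T_\gamma w\|}{\gamma}\le\frac{\mu\|w-T_\lambda w\|}{\lambda}<\|Fw-FT_\lambda w\|\to0 .$$

Thus $T_\gamma w=w$, and $\gamma$ passes the test, a contradiction.

Now let $r_n\to0$. Indices with $\lambda_n=\gamma$ need no argument. At every other index the step $\lambda_n/l$ fails (6). For $z_n=T_{\lambda_n/l}\,w_n$, Lemma 2.3 gives $r_n\le\|w_n-z_n\|\le r_n/l$. Hence

$$\frac{r_n}{\lambda_n}\le\frac{\|w_n-z_n\|}{\lambda_n}<\frac{\|Fw_n-Fz_n\|}{\mu l},$$

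and the right side tends to $0$ along these indices by uniform continuity. $\square$

We record two properties of one iteration. By Step 2 and (6),

$$\|x_{n+1}-y_n\|\le\mu r_n,\qquad\text{and so}\qquad\|x_{n+1}-w_n\|\le(1+\mu)r_n. \tag{8}$$

Step 2 also gives $w_n-\lambda_nFw_n-y_n=w_n-x_{n+1}-\lambda_nFy_n$. Therefore, by Lemma 2.2,

$$\lambda_n\langle Fy_n,\,y_n-x\rangle\le\langle w_n-x_{n+1},\,y_n-x\rangle\qquad\forall x\in C. \tag{9}$$

**Lemma 4.2.** *Let Assumptions 3.1(i), (ii) and 3.2 hold. Then $\{r_n\}$, $\{d_n\}$ and $\{e_n\}$ are square summable, and $\{\|x_n-p\|\}$ converges for every $p\in S_D$.*

*Proof.* For $N\ge1$ put

$$R_N=\Big(\sum_{n=1}^Nr_n^2\Big)^{1/2},\qquad D_N=\Big(\sum_{n=0}^{N+1}d_n^2\Big)^{1/2},\qquad E_N=\Big(\sum_{n=1}^Ne_n^2\Big)^{1/2}.$$

By (4) and (8), we have $e_n\le\theta d_n+|\beta|d_{n-1}$ and $d_{n+1}\le e_n+(1+\mu)r_n$. Minkowski's inequality turns these into

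$$E_N\le sD_N,\qquad D_N\le d_0+d_1+E_N+(1+\mu)R_N. \tag{10}$$

Consequently

$$D_N\le\frac{d_0+d_1+(1+\mu)R_N}{1-s}. \tag{11}$$

Fix $p\in S_D$, and put $a_n=\|x_n-p\|^2$ and $\phi_n=a_n-\theta a_{n-1}-\beta a_{n-2}$. For $x=p$ the left side of (9) is nonnegative, because $y_n\in C$. Expanding about $y_n$ and using (8), we get

$$\|w_n-p\|^2-a_{n+1}=r_n^2-\|x_{n+1}-y_n\|^2+2\langle w_n-x_{n+1},y_n-p\rangle\ge(1-\mu^2)r_n^2. \tag{12}$$

The function $x\mapsto\|x-p\|^2-\|x-x_n\|^2$ is affine, and $w_n=(1+\theta)x_n-sx_{n-1}-\beta x_{n-2}$ is an affine combination. Thus

$$\|w_n-p\|^2-e_n^2=(1+\theta)a_n-s(a_{n-1}-d_n^2)-\beta a_{n-2}+\beta\|x_n-x_{n-2}\|^2 .$$

The last term is nonpositive, so (12) gives

$$\phi_{n+1}-\phi_n\le e_n^2+sd_n^2-(1-\mu^2)r_n^2. \tag{13}$$

Sum (13) over $1\le n\le N$ and apply (10) and (11). Since $\beta\le0$, we obtain

$$a_{N+1}-\theta a_N\le\phi_{N+1}\le\phi_1+s(1+s)D_N^2-(1-\mu^2)R_N^2\le Q(R_N), \tag{14}$$

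where

$$Q(t)=\phi_1+\frac{s(1+s)}{(1-s)^2}\big(d_0+d_1+(1+\mu)t\big)^2-(1-\mu^2)t^2 .$$

Condition (5) says exactly that the coefficient of $t^2$ in $Q$ is negative. In particular $Q$ is bounded above. Since $0\le\theta<1$, it follows from (14) that $\{a_n\}$ is bounded. Then (14) bounds $Q(R_N)$ from below, so $\{R_N\}$ is bounded. By (11) and (10), so are $\{D_N\}$ and $\{E_N\}$.

By (13), the increments of the bounded sequence $\{\phi_n\}$ are bounded above by a summable sequence, so $\{\phi_n\}$ converges. As $\{x_n\}$ is bounded and $d_n\to0$, we have $a_n-a_{n-1}\to0$. Hence $\phi_n-(1-\theta-\beta)a_n\to0$. Since $1-\theta-\beta>0$, the sequence $\{a_n\}$ converges. $\square$

**Lemma 4.3.** *Let Assumptions 3.1 and 3.2 hold, and let $v$ be a weak cluster point of $\{x_n\}$. Then $v\in C$, and $v\in S_D$ or $Fv=0$.*

*Proof.* Let $n$ run through a subsequence along which $x_n\rightharpoonup v$. By Lemma 4.2, $\|x_n-y_n\|\le e_n+r_n\to0$. So $y_n\rightharpoonup v$, and $v\in C$ because $C$ is weakly closed.

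Suppose $v\notin S_D$, and choose $x\in C$ with $\langle Fx,x-v\rangle<0$. Since $\{y_n\}$ is bounded and $F$ is continuous, $\langle Fz,z-y_n\rangle\to\langle Fx,x-y_n\rangle$ as $z\to x$, uniformly in $n$. Also $\langle Fx,x-y_n\rangle\to\langle Fx,x-v\rangle<0$. Hence there is $\varepsilon>0$ such that, for all large $n$,

$$\langle Fz,\,z-y_n\rangle<0\qquad\text{whenever }\|z-x\|\le\varepsilon .$$

By quasimonotonicity, $\langle Fy_n,z-y_n\rangle\le0$ for the same $n$ and $z$. Maximizing over $z$ in this ball, and then using (9), (8) and Lemma 4.1, we find

$$\varepsilon\|Fy_n\|\le\langle Fy_n,\,y_n-x\rangle\le(1+\mu)\frac{r_n}{\lambda_n}\|y_n-x\|\to0 .$$

Assumption 3.1(iii) now gives $Fv=0$. $\square$

By Remark 3.4, the next result contains [10, Theorem 4.4].

**Theorem 4.4.** *Let Assumptions 3.1 and 3.2 hold, and suppose that $Fx\ne0$ for all $x\in C$. Then the sequence $\{x_n\}$ of Algorithm 3.3 converges weakly to a point of $S_D\subset S$.*

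*Proof.* The sequence is bounded by Lemma 4.2, and its weak cluster points lie in $S_D$ by Lemma 4.3. Let $p,q\in S_D$ be weak cluster points. By Lemma 4.2,

$$2\langle x_n,q-p\rangle=\|x_n-p\|^2-\|x_n-q\|^2+\|q\|^2-\|p\|^2$$

converges. Taking the limit along the two subsequences gives $\langle p,q-p\rangle=\langle q,q-p\rangle$, so $p=q$. A bounded sequence in $H$ with only one weak cluster point converges weakly to it. $\square$

The same lemmas allow zeros of $F$ under the finiteness condition of Liu and Yang [8], who obtained the corresponding conclusion for their non-inertial method.

**Corollary 4.5.** *Let Assumptions 3.1 and 3.2 hold, and suppose that $Z=\{v\in C:Fv=0\}\setminus S_D$ is finite. Then $\{x_n\}$ converges weakly to a point of $S_D\cup Z\subset S$.*

*Proof.* The weak cluster points lie in $S_D\cup Z$ by Lemma 4.3. By the preceding proof, at most one of them lies in $S_D$, so there are finitely many. For each $h\in H$, the bounded real sequence $\{\langle x_n,h\rangle\}$ therefore has finitely many cluster values. Its increments tend to $0$, so these values form an interval, which must be a single point. Thus $\{x_n\}$ has only one weak cluster point. $\square$

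**Remark 4.6.** Suppose that the hypotheses of Theorem 4.4 hold and that $y_n=w_n$ for some $n$. Restarting Algorithm 3.3 with all three initial points equal to $w_n$ produces a constant sequence. By Theorem 4.4, $w_n\in S_D$. So the stopping rule of [10] also returns a point of $S_D$.

## 5. Final remark

We have reproved the weak convergence theorem of [10], with the same hypotheses on $F$ and $C$ and with the weaker parameter condition (5). Each main hypothesis has one role. Uniform continuity controls the line search in Lemma 4.1. Condition (5) makes the quadratic in Lemma 4.2 strictly concave. Quasimonotonicity and Assumption 3.1(iii) are used only in Lemma 4.3. We do not claim that (5) is optimal, and we have not treated the separate linear rate that [10] gives for strongly pseudomonotone Lipschitz operators with $\beta=0$.
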